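\documentclass[11pt]{amsart}
\usepackage{amssymb,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PL}{\mathrm{PL}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\DM}{\mathrm{DMor}}
\newcommand{\cS}{\mathcal S}
\newcommand{\SK}{\cS_{\mathrm K}}
\newcommand{\ST}{\cS_{\mathrm T}}
\newcommand{\SV}{\cS_{\mathrm{S5}}}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\nxt}{\lozenge}
\newcommand{\ite}{\operatorname{ite}}

\title{Boolean bases and modal succinctness: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How much does the size of a modal formula depend on the Boolean operators it may use? Berkholz, Kuske, and Schwarz showed that, for the modal logics K and T, the finite complete bases fall into exactly two classes up to polynomial translations, according to whether all their operators are locally monotone. The gap between the classes is exponential, and it disappears for S5.

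We give short, self-contained proofs of these results. The translations come from one recursion that never copies the largest argument of an operator. The lower bound comes from reading off signs along the branches of a formula, using reflexive structures with two worlds per level. It applies directly to every locally monotone basis, and for the De~Morgan basis it gives the exact number of occurrences of $\nxt$ needed to express our formulae.
\end{abstract}
\maketitle

\section{Introduction}

All complete sets of Boolean operators express the same properties, but rewriting a formula from one set to another may duplicate subformulae. For instance, the usual elimination of $\alpha\liff\beta$ writes both $\alpha$ and $\beta$ twice. In propositional logic, the total cost of changing between finite complete bases can be kept polynomial \cite{Pra75}. Berkholz, Kuske, and Schwarz \cite{BKS25} found that modal logic behaves differently. Over all Kripke structures, and also over the reflexive ones, the finite complete bases form two succinctness classes with an exponential gap. One class consists of the bases whose operators are all locally monotone, that is, increasing or decreasing in each argument. Over equivalence relations, the two classes merge.

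This paper reproves the whole classification. No earlier result is used.

For the polynomial translations (Theorem~\ref{T:upper}), we express an operator by a formula that mentions a prescribed argument only once, and we always prescribe the largest argument. Any argument that gets copied then has at most half the size of the current formula, and one inequality bounds the result. This replaces the derivatives and ranks of \cite{BKS25}, as well as the passage through intermediate bases.

For the exponential gap (Theorem~\ref{T:lower}), we label every occurrence of $\nxt$ in a formula over a locally monotone basis by a word over $\{+,-\}$. A structure with $2n+2$ worlds forces any given word of length $n$ to appear as a label, so there are at least $2^n$ occurrences. The proof in \cite{BKS25} instead splits a hypothetical small formula by polarity and, in each of two cases, assembles a counterexample from models of infinitely many auxiliary formulae.

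For S5 (Theorem~\ref{T:S5}), we keep the balancing idea of \cite{BKS25}, but let it produce a formula over the target basis at once. Depth bounds, reduction laws for iterated modalities, and Theorem~\ref{T:upper} are then not needed.

\subsection*{Related work}
The classification, the notion of a representation, and the hard formulae (up to their base case) are due to \cite{BKS25}. So is the idea of comparing two worlds whose successors differ by a witness for the preceding formula. Here the two worlds also see each other, and the next pair of worlds replaces all the auxiliary models.

Pfau \cite{Pfa26a,Pfa26b} gave another proof of the exponential gap. He defines a two-player game, proves that it characterises the number of modal operators, and derives the lower bounds from it. His results also cover reflexive transitive structures, reflexive symmetric structures, and computation tree logic. We need no game, and we do not treat these extensions.

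Counting the words of modalities along the branches of a formula is an idea of Lutz \cite{Lut06}. Related branch-counting arguments appear in \cite{FHIK13,DFHI14}. Favouring the largest subtree is the heavy-path principle of Sleator and Tarjan \cite{ST83}. The use of a non-increasing and a non-affine function in Lemma~\ref{L:rep} comes from the proof of Post's completeness criterion \cite{Pos41,PM90}, as it does in \cite{BKS25}. Balancing of propositional formulae goes back to Khrapchenko and to Spira \cite{Spi71}.

\section{Definitions}

\subsection*{Propositional logic}
For a set $F$ of Boolean functions, possibly including the nullary functions $\top$ and $\bot$, the formulae of $\PL[F]$ are built from variables using the functions in $F$ as operators. A set $G$ is \emph{complete} if every propositional formula is equivalent to a $\PL[G]$-formula, which may use additional variables. Examples are $\DM=\{\lnot,\land,\lor,\top,\bot\}$ and $\DM_\liff=\DM\cup\{\liff\}$. We abbreviate $(y\land\alpha)\lor(\lnot y\land\beta)$ by $\ite(y,\alpha,\beta)$, read as ``if $y$ then $\alpha$ else $\beta$''.

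The notation $\alpha(x_1,\dots,x_k)$ singles out some variables, and $\alpha(\beta_1,\dots,\beta_k)$ is the result of substituting for them simultaneously. Any other variables of $\alpha$ are left unchanged.

\subsection*{Modal logic}
The logic $\ML[F]$ extends $\PL[F]$ by the unary operator $\nxt$. The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, and $|\varphi|_\nxt$ is the number of nodes labelled $\nxt$.

A \emph{Kripke structure} consists of a set of worlds, an accessibility relation, and a set of true variables for each world. We say that a world \emph{sees} its successors. Boolean operators are evaluated world by world, and $\nxt\varphi$ holds at $w$ if $w$ sees a world where $\varphi$ holds. A \emph{pointed} structure has a distinguished initial world. Two formulae are \emph{equivalent over} a class $\cS$ of pointed structures, written $\equiv_\cS$, if they agree at the initial world of every member of $\cS$.

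The class of all pointed structures is $\SK$. The subclasses where accessibility is reflexive or an equivalence relation are $\ST$ and $\SV$, respectively. Over each of these three classes, equivalence is preserved by substitution and by exchanging equivalent subformulae. We write $\equiv$ for equivalence over $\SK$.

\subsection*{Succinctness}
Following \cite{BKS25}, $\ML[F]$ has \emph{$\kappa$-translations} in $\ML[G]$ over $\cS$ if for each $\varphi\in\ML[F]$ there is $\psi\in\ML[G]$ with $\psi\equiv_\cS\varphi$ and $|\psi|\le\kappa(|\varphi|)$. The translations are \emph{polynomial} if $\kappa$ is a polynomial, and \emph{sub-exponential} if $\log\kappa(n)/n\to0$. Two logics lie in the same \emph{succinctness class} if each has polynomial translations in the other.

\section{There are at most two succinctness classes}

\begin{defi}
A \emph{restriction} of a Boolean function in a given argument is a unary function obtained by fixing all other arguments. It is one of $0$, $1$, $x$, and $\lnot x$. The function is \emph{increasing} in this argument if $\lnot x$ is not among these restrictions, and \emph{decreasing} if $x$ is not among them. It is \emph{locally monotone} (or unate) if it is increasing or decreasing in each argument.
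\end{defi}

\begin{thm}\label{T:upper}
Let $F$ be a finite set and $G$ a complete set of Boolean functions. Suppose that every function in $F$ is locally monotone, or that $G$ contains a function that is not. Then $\ML[F]$ has polynomial translations in $\ML[G]$ over $\SK$, and hence over every class of pointed structures.
\end{thm}

\begin{cor}\label{C:two}
Let $G$ be finite and complete. Over any class of pointed structures, $\ML[G]$ lies in the succinctness class of $\ML[\DM]$ if all functions in $G$ are locally monotone, and in that of $\ML[\DM_\liff]$ otherwise.
\end{cor}

\begin{proof}
The functions in $\DM$ are locally monotone and $\liff$ is not, so the theorem applies in both directions.
\end{proof}

We prove the theorem first for a single operator and then for whole formulae.

\subsection{One argument can be mentioned only once}

\begin{lem}\label{L:rep}
Let $G$ be complete and let $f(x,\bar y)$ be a Boolean function with a distinguished argument $x$. Suppose that $f$ is locally monotone, or that $G$ contains a function that is not. Then $f(x,\bar y)$ is equivalent to a $\PL[G]$-formula with exactly one occurrence of $x$.
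\end{lem}

\begin{proof}
Call a propositional formula \emph{good} if it is equivalent to a $\PL[G]$-formula with exactly one occurrence of $x$. A good formula stays good if we substitute a good formula for $x$. It also stays good if we substitute $x$-free formulae for other variables. Indeed, by completeness these have equivalents in $\PL[G]$, in which any occurrence of $x$ can be renamed.

If $r$ and $s$ are restrictions of some $g\in G$ in the same argument, then
\begin{equation}\label{E:select}
  \ite\bigl(y,r(x),s(x)\bigr)\quad\text{is good.}
\end{equation}
To see this, put $x$ into that argument of $g$. Fill each other argument with one of $\top,\bot,y,\lnot y$, so that $y=1$ gives the values defining $r$ and $y=0$ gives those defining $s$.

The functions that are increasing in all arguments are closed under composition. So are the affine functions, i.e., the sums modulo $2$ of some arguments and a constant. As $G$ is complete, it is contained in neither family. We now apply \eqref{E:select} three times.
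\begin{itemize}
\item Some function in $G$ has the restriction $\lnot x$. Taking $r=s$ shows that $\lnot x$ is good. Hence we may negate a good formula, or its variable $x$.
\item A non-affine function in $G$ has, in some argument, a non-constant restriction $r$ and a constant restriction $s$. Otherwise flipping any given argument would change its value always or never, making it affine. Negating the formula if necessary turns $s$ into $0$, and then negating $x$ if necessary turns $r$ into $x$. So $x\land y$ is good, and so is $x\lor y\equiv\lnot(\lnot x\land\lnot y)$.
\item If some function in $G$ is not locally monotone, it has both restrictions $x$ and $\lnot x$ in some argument. In this case $x\liff y$ is good.
\end{itemize}
Finally, put $f_0=f(\bot,\bar y)$ and $f_1=f(\top,\bar y)$. Checking $x=0$ and $x=1$ gives
\[
f(x,\bar y)\equiv
\begin{cases}
(x\land f_1)\lor f_0 & \text{if $f$ is increasing in $x$,}\\
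(\lnot x\land f_0)\lor f_1 & \text{if $f$ is decreasing in $x$,}\\
\bigl(x\lor(f_0\liff f_1)\bigr)\liff f_1 & \text{for every $f$.}
\end{cases}
\]
Since $f_0$ and $f_1$ are $x$-free, the first two formulae are good. The third is good if $G$ contains a function that is not locally monotone.
\end{proof}

\subsection{Proof of Theorem~\ref{T:upper}}

For each $f\in F$ of arity $k\ge1$ and each $1\le i\le k$, Lemma~\ref{L:rep} provides a $\PL[G]$-formula $\omega_{f,i}(x_1,\dots,x_k)\equiv f(x_1,\dots,x_k)$ in which $x_i$ occurs once. For each nullary $f\in F$, fix an equivalent $\PL[G]$-formula $f^*$. Let $c\ge1$ bound the sizes of these finitely many formulae, and choose $d\in\mathbb N$ with $c\le2^d$.

Extend ${}^*$ to $\ML[F]$ by $p^*=p$ for variables, $(\nxt\alpha)^*=\nxt\alpha^*$, and
\[
 f(\alpha_1,\dots,\alpha_k)^*=\omega_{f,i}(\alpha_1^*,\dots,\alpha_k^*),
 \quad\text{where $\alpha_i$ is an argument of maximal size.}
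\]
Then $\varphi^*\in\ML[G]$ and $\varphi^*\equiv\varphi$. We show $|\varphi^*|\le c\,n^{d+1}$ by induction on $n=|\varphi|$.

The bound is clear for $n=1$. For $\varphi=\nxt\alpha$, it follows from $1+c(n-1)^{d+1}\le c\,n^{d+1}$. Now let $\varphi=f(\alpha_1,\dots,\alpha_k)$ and $n_j=|\alpha_j|$. For $j\ne i$ we have $2n_j\le n$, and thus $c\,n_j^d\le n^d$. The formula $\alpha_i^*$ is inserted once and every other $\alpha_j^*$ at most $c$ times. Therefore
\[
 |\varphi^*|\le c+c\,n_i^{d+1}+c\sum_{j\ne i}c\,n_j^{d+1}
 \le c\,n^d\Bigl(1+n_i+\sum_{j\ne i}n_j\Bigr)=c\,n^{d+1}.
\]
This proves Theorem~\ref{T:upper}.\qed

\section{Two classes for K and T, one class for S5}

\subsection{The classes differ over reflexive structures}

Fix distinct variables $p,p_0,p_1$ and define
\[
 \varphi_0=p_0,\qquad
 \varphi_i=p_{i\bmod2}\land(p\liff\nxt\varphi_{i-1})\quad(i\ge1).
\]
We will show that these formulae are hard to express over any set $G$ of locally monotone functions.

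Let $G$ be such a set and let $\psi\in\ML[G]$. In the syntax tree of $\psi$, give the edge from a node $g\in G$ to its $j$-th child the sign $+$ if $g$ is increasing in its $j$-th argument, and the sign $-$ otherwise. An occurrence of a subformula $\nxt\lambda$ is \emph{outermost} if it is not in the scope of another $\nxt$. Its \emph{sign} is then the product of the signs on the path from the root to it.

Every occurrence of $\nxt$ in $\psi$ receives one word over $\{+,-\}$ as its \emph{label}. An outermost occurrence is labelled by its sign. An occurrence inside $\lambda$, where $\nxt\lambda$ is outermost, is labelled by the sign of $\nxt\lambda$ followed by its own label within $\lambda$. For example, the three occurrences in $\lnot\nxt(\nxt p\land\lnot\nxt p_0)$ have the labels $-$, ${-}{+}$, and ${-}{-}$.

We say that a formula \emph{separates} an ordered pair $(u,v)$ of worlds if it is true at $u$ and false at $v$.

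\begin{lem}\label{L:sign}
Let all functions in $G$ be locally monotone, and let $u$ and $v$ satisfy the same variables. If $\psi\in\ML[G]$ separates $(u,v)$, then some outermost $\nxt\lambda$ in $\psi$ has sign $+$ and separates $(u,v)$, or has sign $-$ and separates $(v,u)$.
\end{lem}

\begin{proof}
We use induction on $\psi$, for both orders of the two worlds. The formula $\psi$ cannot be a variable or a constant, and the case $\psi=\nxt\lambda$ is trivial. So let $\psi=g(\alpha_1,\dots,\alpha_k)$. Change the arguments of $g$ one at a time from their values at $u$ to their values at $v$. At some argument $j$, the value of $g$ drops from $1$ to $0$. If the edge to $\alpha_j$ has sign $+$, then $\alpha_j$ separates $(u,v)$. Otherwise $g$ is decreasing in this argument, and $\alpha_j$ separates $(v,u)$. Now apply the induction hypothesis to $\alpha_j$.
\end{proof}

\begin{lem}\label{L:count}
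Let all functions in $G$ be locally monotone. If $\psi\in\ML[G]$ and $\psi\equiv_{\ST}\varphi_n$, then $|\psi|_\nxt\ge2^{n+1}-2$.
\end{lem}

\begin{proof}
Given signs $s_1,\dots,s_n$, build a structure with worlds $u_i,v_i$ for $0\le i\le n$ as follows (see Figure~\ref{F:level}).
\begin{itemize}
\item Both $u_i$ and $v_i$ see $u_i$ and $v_i$, so the structure is reflexive.
\item For $i\ge1$, both also see $v_{i-1}$, and exactly one of them sees $u_{i-1}$. This is $u_i$ if $s_i={+}$, and $v_i$ if $s_i={-}$. There are no other edges.
\item Only $p_0$ holds at $u_0$, and no variable holds at $v_0$. For $i\ge1$, the variables true at $u_i$ and at $v_i$ are $p_{i\bmod2}$ and, if $s_i={+}$, also $p$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\foreach \x/\s/\w in {0/+/u,5/-/v}{
 \begin{scope}[xshift=\x cm]
  \node (u) at (0,1.4) {$u_i$};
  \node (v) at (2,1.4) {$v_i$};
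  \node (a) at (0,0) {$u_{i-1}$};
  \node (b) at (2,0) {$v_{i-1}$};
  \draw[<->] (u)--(v);
  \draw[->] (u)--(b);
  \draw[->] (v)--(b);
  \draw[->,very thick] (\w)--(a);
  \node at (1,-.7) {$s_i={\s}$};
 \end{scope}}
\end{tikzpicture}
\caption{The edges leaving $u_i$ and $v_i$, with loops omitted.}
\label{F:level}
\end{figure}

\emph{Claim 1. The formula $\varphi_i$ separates $(u_i,v_i)$ for $0\le i\le n$.}

This is clear for $i=0$, so let $i\ge1$. By induction, $\varphi_{i-1}$ is true at $u_{i-1}$ and false at $v_{i-1}$. It is also false at $u_i$ and $v_i$, because it entails $p_{(i-1)\bmod2}$. Among $u_i$ and $v_i$, the formula $\nxt\varphi_{i-1}$ therefore holds exactly at the world that sees $u_{i-1}$. This is $u_i$ when $p$ is true at both worlds, and $v_i$ when $p$ is false at both. In either case, $p\liff\nxt\varphi_{i-1}$ separates $(u_i,v_i)$, and so does $\varphi_i$.

\smallskip
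\emph{Claim 2. If $1\le i\le n$ and $\chi\in\ML[G]$ separates $(u_i,v_i)$, then $\chi$ has an outermost $\nxt\lambda$ of sign $s_i$ such that $\lambda$ separates $(u_{i-1},v_{i-1})$.}

Take $\nxt\lambda$ from Lemma~\ref{L:sign}. It holds at exactly one of $u_i$ and $v_i$, and these worlds have the same successors apart from $u_{i-1}$. So $\lambda$ is true at $u_{i-1}$ and false at the common successor $v_{i-1}$. Moreover, $\nxt\lambda$ holds at the world that sees $u_{i-1}$. By Lemma~\ref{L:sign}, its sign is $+$ if that world is $u_i$, and $-$ if it is $v_i$. Hence its sign is $s_i$.

\smallskip
By Claim~1, $\psi$ separates $(u_n,v_n)$. Applying Claim~2 for $i=n,\dots,1$ gives nested occurrences of $\nxt$ in $\psi$ with the labels
\[
 s_n,\quad s_ns_{n-1},\quad\dots,\quad s_ns_{n-1}\cdots s_1.
\]
The signs were arbitrary, and labels depend only on $\psi$. Thus every word of length $1,\dots,n$ is the label of an occurrence of $\nxt$ in $\psi$. There are $2^{n+1}-2$ such words.
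\end{proof}

\begin{rem}
For $G=\DM$ the bound is exact. Expanding each $\liff$ in the usual way gives formulae with $D_n$ occurrences of $\nxt$, where $D_0=0$ and $D_n=2(D_{n-1}+1)$, so $D_n=2^{n+1}-2$.

The formulae of \cite{BKS25} start from $p_0\land\nxt\lnot p_0$ instead of $p_0$. This formula also entails $p_0$ and separates $(u_0,v_0)$, so the lemma holds for their formulae with the same proof.
\end{rem}

\begin{thm}\label{T:lower}
Let $F$ be complete and contain a function that is not locally monotone. Let $G$ consist of locally monotone functions, for example $G=\DM$. Then there are formulae $\theta_n\in\ML[F]$ of size $O(n)$ such that every $\psi\in\ML[G]$ with $\psi\equiv_{\ST}\theta_n$ satisfies $|\psi|_\nxt\ge2^{n+1}-2$. In particular, $\ML[F]$ has no sub-exponential translations in $\ML[G]$ over $\ST$ or over $\SK$.
\end{thm}

\begin{proof}
By Lemma~\ref{L:rep}, some $\omega(x,y,z)\in\PL[F]$ with one occurrence of $x$ is equivalent to $z\land(y\liff x)$. Put $\theta_0=p_0$ and $\theta_i=\omega(\nxt\theta_{i-1},p,p_{i\bmod2})$. Then $\theta_n\equiv\varphi_n$ and $|\theta_n|=1+n|\omega|$, and Lemma~\ref{L:count} gives the bound on $|\psi|_\nxt$.

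Equivalence over $\SK$ implies equivalence over $\ST$. So $\kappa$-translations over either class require $\kappa(1+n|\omega|)\ge2^n$ for all $n\ge1$, and $\log\kappa(m)/m$ does not tend to $0$.
\end{proof}

\subsection{The classes coincide over equivalence relations}

\begin{thm}\label{T:S5}
Let $F$ be a finite set and $G$ a complete set of Boolean functions. Then $\ML[F]$ has polynomial translations in $\ML[G]$ over $\SV$.
\end{thm}

\begin{proof}
We may assume $\top,\bot\in F$. The equivalence
\begin{equation}\label{E:cut}
 \alpha(\beta)\equiv_{\SV}\ite\bigl(\beta,\alpha(\top),\alpha(\bot)\bigr)
\end{equation}
holds if the variable $x$ of $\alpha(x)$ is not in the scope of any $\nxt$, since $\beta$ is then evaluated only at the initial world. It also holds if $\beta$ begins with $\nxt$. In that case $\beta$ has a constant value on the equivalence class of the initial world, and evaluation never leaves this class.

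Consider the finitely many \emph{patterns}
\[
 \ite\bigl(o(\bar x),y_1,y_2\bigr)
 \quad\text{and}\quad
 \ite\bigl(\nxt\ite(o(\bar x),y_1,y_2),y_3,y_4\bigr),
 \qquad o\in F\cup\{\nxt\}.
\]
By completeness, each pattern and each nullary function in $F$ has an equivalent in $\ML[G]$. Let $c\ge1$ bound the sizes of these equivalents. We show by induction on $m$ that every $\varphi\in\ML[F]$ with $|\varphi|\le2^m$ is equivalent over $\SV$ to an $\ML[G]$-formula of size at most $c^{m+1}$. Taking $m=\lceil\log_2|\varphi|\rceil$ then gives the polynomial bound $c^2|\varphi|^{\log_2c}$.

The case $m=0$ is clear, so let $m\ge1$ and $2^{m-1}<|\varphi|\le2^m$. Choose an occurrence of a smallest subformula $\beta$ with $|\beta|>2^{m-1}$. Write $\beta=o(\beta_1,\dots,\beta_k)$ and $\varphi=\alpha(\beta)$, where $\alpha(x)$ has one occurrence of a fresh variable $x$. Then all $|\beta_j|$ are at most $2^{m-1}$, and so is $|\alpha|=|\varphi|-|\beta|+1$.

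If $x$ is not in the scope of any $\nxt$, apply \eqref{E:cut} to $\alpha(\beta)$. Otherwise, split $\alpha(x)=\alpha_1(\nxt\alpha_2(x))$ at the innermost $\nxt$ above $x$, and apply \eqref{E:cut} twice to get
\[
 \varphi\equiv_{\SV}
 \ite\Bigl(\nxt\ite\bigl(\beta,\alpha_2(\top),\alpha_2(\bot)\bigr),\,
 \alpha_1(\top),\,\alpha_1(\bot)\Bigr).
\]
In both cases we obtain a pattern whose variables are replaced by $\ML[F]$-formulae of size at most $2^{m-1}$. By induction, these formulae have translations of size at most $c^m$. Substituting the translations into the $\ML[G]$-equivalent of the pattern gives a formula of size at most $c\cdot c^m$.
\end{proof}

\section{Conclusion}

Corollary~\ref{C:two} and Theorems~\ref{T:lower} and~\ref{T:S5} give the full classification of \cite{BKS25}. The logics $\ML[G]$ with $G$ finite and complete form exactly two succinctness classes over $\SK$ and over $\ST$, with an exponential gap between them, and a single class over $\SV$.

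Local monotonicity plays an elementary role on both sides of the gap. It lets any complete basis express an operator with one copy of its largest argument, and it gives each occurrence of $\nxt$ a single label. The structures in Lemma~\ref{L:count} are in general neither transitive nor symmetric, and it would be interesting to know whether counting labels also yields Pfau's bounds for those classes.

\end{document}
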